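\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{criterion}{Criterion}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
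\newcommand{\bz}{\mathbf{z}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Observability Criteria for Average Loads and\\ Load Distributions without Load Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverter probing infers non-metered loads by coupling power flow problems over time. Its guarantees require the loads to stay constant while the grid is probed. This work lets the loads change arbitrarily between any two readings, and draws the probing injections at random instead. The setting is a known, single-phase, shunt-free AC grid with constant-power injections and voltage magnitude data.

The first result holds throughout the standard solvability region, on radial feeders and on meshed grids obeying an angle condition. If the non-metered buses have distinct vectors of transfer impedances to the probing buses, all time-averaged loads are recovered at a polynomial rate from $T$ noisy readings of one voltage. One inverter thus suffices for a line with any number of loads. If two such vectors coincide, the known injections vanish, and the loads may range over a neighborhood of zero, no scheme beats the rate $1/\log T$.

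The second result is local, and concerns radial feeders with generic impedances and nominal injections. The joint distribution of the loads is identifiable if and only if every set of $k$ non-metered buses is linked to the meters by at least $2k/3$ vertex-disjoint paths.
\end{abstract}

\section{Introduction}\label{sec:intro}
Most distribution grids have too few meters for a single snapshot to determine their state. With $M$ smart meters and $O$ non-metered loads, a snapshot requires $M\geq 2O$. Bhela, Kekatos, and Veeramachaneni~\cite{BKV} proposed perturbing the injections of smart inverters and solving two power flow problems jointly. For radial grids, they tied the structural rank of the coupled equations to vertex-disjoint paths from the loads to the meters, which requires only $M\geq O$. They later gave matching conditions for more probing slots and for meshed grids~\cite{PartI}, and a method for designing the probes~\cite{PartII}. Probing has also been used to learn grid topologies~\cite{CK}.

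These load-recovery guarantees rest on one hypothesis: the loads take the same value in all coupled snapshots. Small fluctuations are treated as noise on the coupling equations~\cite{BKV,PartII}. The hypothesis works against the method, because fewer meters call for longer probing, during which the loads are more likely to move~\cite{PartII}. General results on analytic models with randomized experiments likewise keep the unknown parameter fixed~\cite{APSS}.

When loads move at every reading, their instantaneous values are out of reach. Two other quantities still matter. The average load at a bus gives its energy consumption. The joint distribution of the loads determines losses and voltage statistics, and is the prior needed in Bayesian state estimation~\cite{MLT}. Injection statistics at non-adjacent hidden buses are recovered in~\cite{DCB}, under a linearized model with loads uncorrelated across buses.

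This work determines where meters must be placed to recover these two quantities under the exact AC model. No stationarity, independence across buses, or parametric load model is assumed. There are three contributions.
\begin{enumerate}
\item Theorem~\ref{th:mean} gives a criterion under which all average loads are recovered at a polynomial rate. It covers the standard solvability region of every radial feeder, and of meshed grids obeying an angle condition. When the known injections vanish and the load set contains a neighborhood of zero, the criterion is also necessary for such a rate.
\item Theorem~\ref{th:law} gives a necessary and sufficient graph criterion for local identifiability of the joint load distribution, on radial feeders at generic operating points. Every placement meeting the criterion of~\cite{BKV} meets this one, and so do some placements with $M=2O/3$.
\item Section~\ref{sec:solvers} gives estimators under the hypotheses of these theorems. They remain valid when the loads react to past probes.
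\end{enumerate}

Statistically, probing under random loads is a regression with random coefficients. The linear case rests on the Cram\'er--Wold theorem and is well studied~\cite{BH,GG}. Here the regression is nonlinear and implicit, and the analysis borrows several ideas. Voltages and their conjugates are treated as independent variables, as in~\cite{BB}. A complex parameter is sent to infinity to make a nonlinear inverse problem linear, as in~\cite{SU}. The lower bound uses moment matching~\cite{LNS}. Theorem~\ref{th:law} uses a support theorem for generalized Radon transforms~\cite{MST}, and its converse uses a count of derivatives in the tradition of Hilbert and Ostrowski~\cite{Ost}.

\emph{Notation}: Symbols $(\cdot)^*$ and $(\cdot)^\top$ denote conjugation and transposition, $\be_n$ is a canonical vector, and vectors are divided entry-wise. Complex vectors are viewed as real vectors of twice the length when speaking of boxes, gradients, and null sets. The constant $C$ may change from line to line.

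\section{Problem Formulation}\label{sec:problem}
\subsection{Modeling Preliminaries}
Consider a known single-phase grid without shunts. It has a substation $0$ with voltage $V_0=1$ and buses $\cN=\{1,\ldots,N\}$. Its reduced admittance matrix is assumed invertible, with symmetric inverse $\bZ$. The voltage phasors $\bv=(V_n)$ and the complex power injections $\bs$ satisfy
\begin{equation}\label{eq:pf}
\bv=\one+\bZ(\bs/\bv)^*.
\end{equation}
The standard solvability region is
\begin{equation}\label{eq:region}
\ell(\bs):=\max_n\sum_k|Z_{nk}||s_k|<\tfrac14 .
\end{equation}
There, \eqref{eq:pf} has a unique solution with $|V_n-1|<1/2$ for all $n$; see~\cite{WBLP} and the proof of Lemma~\ref{le:holder}. This solution is real analytic in $\bs$, so the power flow Jacobian $\mathbf{J}=\partial\bs/\partial\bv$ is invertible at it.

A \emph{radial feeder} is a tree in which the substation has one line, and every line has a nonzero impedance with nonnegative resistance and reactance. In that case $Z_{nk}$ is the total impedance of the lines shared by the paths from $n$ and from $k$ to the substation.

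As in~\cite{BKV}, the set $\cN$ is partitioned into:
\begin{itemize}
\item the set $\cM$ of $M\geq1$ metered buses, whose injections $\bu$ are controlled and whose voltage magnitudes are read;
\item the set $\cO$ of $O\geq1$ non-metered buses, with unknown injections $\bx$; and
\item the possibly empty set $\mathcal{C}$ of buses with known constant injections $\bc$.
\end{itemize}
The probes range over a compact box $\cU\subset\mathbb{C}^M$ with nonempty interior, which can be arbitrarily small. The loads range over a compact set $\cK\subset\mathbb{C}^O$. Condition \eqref{eq:region} is assumed on $\cU\times\cK$. Define the response $\bh(\bu,\bx):=(|V_k|^2)_{k\in\cM}$.

\subsection{Probing without Stationarity}
At times $t=1,\ldots,T$, the operator applies $\bu_t$ and reads
\begin{equation}\label{eq:data}
\mathbf{y}_t=\bh(\bu_t,\bx_t)+\mathbf{n}_t .
\end{equation}
The noise $\mathbf{n}_t$ is white Gaussian with known positive variance, independent of $(\bu_t,\bx_t)$ and of the past. The load $\bx_t\in\cK$ is arbitrary and may depend on all earlier probes and readings. The probe $\bu_t$ is uniform on $\cU$, independent of $\bx_t$ and of the past. This independence replaces the coupling equations $\bx_t=\bx_{t+1}$ of~\cite{BKV}.

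The quantities sought are the average load and the empirical load distribution,
\[
\bar\bx_T:=\frac1T\sum_{t=1}^T\bx_t,\qquad \mu_T:=\frac1T\sum_{t=1}^T\delta_{\bx_t}.
\]
In a linearized grid model, $\bx_t$ enters \eqref{eq:data} through $M$ fixed real linear forms. If $M<2O$ and $\cK$ has nonempty interior, neither quantity is then identifiable. The gains below therefore come from the nonlinearity of \eqref{eq:pf}.

\section{Observability Analysis}\label{sec:analysis}
\subsection{Two Results from Analysis}
The first tool is the two-constants theorem. It applies because a real box is not pluripolar.

\begin{lemma}[{\cite[Ch.~4]{Klimek}}]\label{le:two}
Let $\Omega\subset\mathbb{C}^n$ be bounded, open, and connected. Let $\cU\subset\Omega\cap\mathbb{R}^n$ be a box with nonempty interior in $\mathbb{R}^n$, and let $\mathcal{E}\subset\Omega$ be compact. There is $\theta\in(0,1)$ such that every bounded holomorphic $H$ on $\Omega$ satisfies
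$\sup_{\mathcal{E}}|H|\leq(\sup_{\cU}|H|)^{\theta}(\sup_\Omega|H|)^{1-\theta}$.
\end{lemma}

The second is the codimension-one case of a theorem of Mazzucchelli, Salo, and Tzou.

\begin{lemma}[{\cite[Th.~1.8]{MST}}]\label{le:support}
Let $b(x,\theta)$ be a real analytic function on $\mathcal{X}\times\Theta$, where $\mathcal{X}\subset\mathbb{R}^n$ and $\Theta$ are open and $n\geq2$. Suppose that $\nabla_xb$ never vanishes, and that $x\mapsto(b,\nabla_\theta b)$ is an injective immersion for each $\theta$. Let $\nu$ be a compactly supported signed measure in $\mathcal{X}$ whose image under $b(\cdot,\theta)$ is zero for all $\theta$. If, near $x_0$, the measure $\nu$ vanishes on one side of the level set of some $b(\cdot,\theta_0)$ through $x_0$, then $\nu$ vanishes near $x_0$.
\end{lemma}

\subsection{A Criterion for Average Loads}
\begin{assumption}\label{as:angle}
There are a bus $m\in\cM$ and a unit complex number $\omega$ such that $Z_{nm}\neq0$ and $|\arg(Z_{nm}/\omega)|<\pi/3$ for all $n\in\cN$.
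\end{assumption}

Every radial feeder satisfies Assumption~\ref{as:angle}, with any $m$ and $\omega=e^{j\pi/4}$. So does a meshed grid with a common resistance-to-reactance ratio that stays connected without its substation, since $\bZ$ is then a multiple of a matrix with positive entries. The assumption survives small changes in the impedances.

\begin{criterion}\label{cr:mean}
The row vectors $\bZ_{n,\cM}$, $n\in\cO$, are pairwise distinct.
\end{criterion}

\begin{theorem}\label{th:mean}
Consider the model of Section~\ref{sec:problem} under Assumption~\ref{as:angle}.
\begin{enumerate}
\item[(i)] Suppose Criterion~\ref{cr:mean} holds. There are $C,\theta>0$ such that, for every $T$ and every load process in $\cK$, the estimator \eqref{eq:est} satisfies
\[
\mathbb{E}\|\hat\bx_T-\bar\bx_T\|\leq CT^{-\theta}.
\]
This estimator uses the probes and the voltage readings of bus $m$ only.
\item[(ii)] Suppose Criterion~\ref{cr:mean} fails, $\bc=\mathbf{0}$, and $\cK$ contains a neighborhood of the origin. There is $c_0>0$ with the following property. For all large $T$, every estimator using all meters, and every possibly adaptive choice of probes in $\cU$, some i.i.d.\ load process gives
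\[
\mathbb{E}\|\hat\bx_T-\bar\bx_T\|\geq c_0/\log T.
\]
\end{enumerate}
\end{theorem}

On a radial feeder, Criterion~\ref{cr:mean} is purely topological. Call the union of the paths from the meters to the substation the \emph{backbone}, and attach each bus to its nearest backbone bus. \emph{The criterion holds exactly when no two non-metered buses are attached to the same backbone bus.} Indeed, a bus has the same row as its attachment point. Conversely, given two backbone buses, name them $n,n'$ so that $n$ is not upstream of $n'$, and take a meter $k$ at or downstream of $n$. Then $Z_{nk}-Z_{n'k}$ is a nonempty sum of line impedances, and hence is nonzero.

In particular, metering the leaves suffices however many other buses carry unknown loads. On a line, one inverter at the far end recovers the average consumption of every bus.

Part (i) follows from a stability estimate for the averaged voltage response. All proofs not given in the text are in the Appendix.

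\begin{lemma}\label{le:holder}
Under Assumption~\ref{as:angle} and Criterion~\ref{cr:mean}, there are $C>0$ and $\theta_0\in(0,1)$ such that every difference $\nu$ of two probability measures on $\cK$ satisfies
\[
\Big\|\int\bx\,d\nu\Big\|\leq C\Big(\sup_{\bu\in\cU}\Big|\int h_m(\bu,\bx)\,d\nu(\bx)\Big|\Big)^{\theta_0}.
\]
\end{lemma}

\subsection{A Graph-Theoretic Criterion for the Load Distribution}
Fix the tree of a radial feeder, the partition of its buses, and the box $\cU$. An \emph{operating point} is a triple $(\bz,\bc,\bx^\circ)$ of line impedances with positive resistances and reactances, known injections, and nominal loads, such that \eqref{eq:region} holds for all $\bu\in\cU$. Operating points form an open set.

Two probability measures for $\bx$ are \emph{indistinguishable} if they induce the same distribution of $\bh(\bu,\bx)$ for every $\bu\in\cU$. Convolution with a Gaussian is injective, so using the noisy readings gives the same notion.

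For $\cS\subseteq\cO$, let $\rho(\cS)$ be the largest number of vertex-disjoint paths from $\cS$ to $\cM$.

\begin{criterion}\label{cr:law}
Every $\cS\subseteq\cO$ satisfies $2|\cS|\leq3\rho(\cS)$.
\end{criterion}

\begin{theorem}\label{th:law}
On a radial feeder, the following hold for almost every operating point.
\begin{enumerate}
\item[(i)] If Criterion~\ref{cr:law} holds, there is a closed ball $\cK$ around $\bx^\circ$ on which no two distinct probability measures are indistinguishable.
\item[(ii)] If Criterion~\ref{cr:law} fails, every ball around $\bx^\circ$ carries two mutually singular probability measures that are indistinguishable.
\end{enumerate}
\end{theorem}

Criterion~\ref{cr:law} is checked by one max-flow computation. Let every non-metered bus supply two units, let only metered buses absorb, and let at most three units pass through any bus, counting those supplied or absorbed there. A cut removes the supplies of some $\cO\setminus\cS$ and a set of buses separating $\cS$ from $\cM$. By Menger's theorem, its least capacity for a given $\cS$ is $2|\cO\setminus\cS|+3\rho(\cS)$. Hence the criterion holds exactly when an integral flow routes all $2O$ units.

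The criterion of~\cite{BKV} amounts to $\rho(\cS)=|\cS|$ for all $\cS$, so it implies Criterion~\ref{cr:law}. In turn, Criterion~\ref{cr:law} implies Criterion~\ref{cr:mean}, because two loads with the same attachment point have $\rho=1$.

Two examples show that both implications are strict. Take a line whose buses repeat the pattern $\cO\cM\cO\cM\cO$. In each block, the outer loads send two units to their neighboring meter, and the middle load sends one unit to each meter. Criterion~\ref{cr:law} then holds with $M=2O/3$, the least ratio it allows. Next take a line with $O\geq2$ loads and one meter at its end. The average loads are recoverable, but Criterion~\ref{cr:law} fails.

The number three arises because each meter supplies one reading and two probing directions. The next lemma makes this precise. It concerns the true Jacobian, whose entries are algebraically dependent, and not just its sparsity pattern.

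\begin{lemma}\label{le:rank}
Fix the tree of a radial feeder satisfying Criterion~\ref{cr:law}, and a bus $m\in\cM$. For almost all $(\bz,\bs)$ obeying \eqref{eq:region}, it holds that $\nabla_{\bx}h_m\neq\mathbf{0}$, and the map
$\Psi:\bx\mapsto(\bh,\nabla_{\bu}h_m)\in\mathbb{R}^{3M}$
has an injective differential.
\end{lemma}

\section{Estimating Time-Varying Loads}\label{sec:solvers}
\subsection{Average Loads}
Split each side of $\cU$ into $d=\lceil T^{1/(4M+2)}\rceil$ equal parts. This gives $I=d^{2M}$ cells $\cU_i$. Let $f_i(\bx)$ be the average of $h_m(\cdot,\bx)$ over $\cU_i$, and put
\[
\hat f_i:=\frac IT\sum_{t:\,\bu_t\in\cU_i}y_{t,m}.
\]
The estimator solves a convex problem over probability measures on $\cK$:
\begin{equation}\label{eq:est}
\hat\mu\in\arg\min_\mu\max_i\Big|\hat f_i-\int f_i\,d\mu\Big|,\qquad \hat\bx_T:=\int\bx\,d\hat\mu .
\end{equation}
A minimizer exists by compactness, and any measurable choice will do. The measure $\hat\mu$ may be far from $\mu_T$, but its mean is accurate.

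\begin{IEEEproof}[Proof of Theorem~\ref{th:mean}(i)]
The error $\hat f_i-\int f_i\,d\mu_T$ is an average of $T$ martingale differences, each of variance at most $CI$. Summing second moments over $i$ shows that the largest absolute error has expectation at most $CI/\sqrt T$.

Let $\nu=\hat\mu-\mu_T$ and $H(\bu)=\int h_m(\bu,\bx)\,d\nu$. Since $\mu_T$ is feasible in \eqref{eq:est}, each cell average of $H$ is at most twice that largest error in magnitude. Also, $H$ is Lipschitz uniformly in $\nu$. Therefore
\[
\mathbb{E}\sup_{\cU}|H|\leq C\big(I/\sqrt T+1/d\big)\leq CT^{-1/(4M+2)}.
\]
Lemma~\ref{le:holder} and Jensen's inequality give the claim with $\theta=\theta_0/(4M+2)$.
\end{IEEEproof}

\subsection{The Load Distribution}
\begin{corollary}\label{co:law}
In the setting of Theorem~\ref{th:law}(i), there are estimates $\hat\mu_T$ such that, for every load process in the ball $\cK$, almost surely
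\[
\int g\,d\hat\mu_T-\frac1T\sum_{t=1}^Tg(\bx_t)\to0\quad\text{for all continuous }g.
\]
\end{corollary}

\begin{IEEEproof}
Let $\Lambda\mu$ be the distribution of $(\bu,\mathbf{y})$ when $\bx\sim\mu$. The map $\Lambda$ is weakly continuous on the compact space of probability measures on $\cK$. It is injective by Theorem~\ref{th:law}(i) and continuity in $\bu$.

Choose continuous functions $|\phi_i|\leq1$ that separate probability measures, and set $\Delta(\lambda,\lambda')=\sum_i2^{-i}|\int\phi_i\,d(\lambda-\lambda')|$. Let $\lambda_T$ be the empirical distribution of the data, and let $\hat\mu_T$ minimize $\Delta(\lambda_T,\Lambda\mu)$. The strong law for bounded martingale differences gives $\Delta(\lambda_T,\Lambda\mu_T)\to0$ almost surely. Hence $\Delta(\Lambda\hat\mu_T,\Lambda\mu_T)\to0$. The inverse of $\Lambda$ is uniformly continuous by compactness, and the claim follows.
\end{IEEEproof}

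For example, $g$ can be the ohmic losses, or any continuous function of the voltage phasors at all buses, at a given inverter setpoint.

\section{Conclusions}
Randomized probing can replace load stationarity when the aim is to learn averages or distributions. Under an angle condition met by all radial feeders, distinct transfer impedances yield every average load at a polynomial rate. On radial feeders at generic operating points, the condition $2|\cS|\leq3\rho(\cS)$ characterizes local identifiability of the joint distribution.

These results need many readings and, unlike the coupled formulation of~\cite{BKV}, do not return instantaneous states. The exponent in Theorem~\ref{th:mean} and the radius in Theorem~\ref{th:law} are not explicit and may be small. No claim is made about numerical accuracy or computational cost. Sharp exponents, the counterpart of Criterion~\ref{cr:law} on meshed grids, and multi-phase models remain open.

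\appendix
Symbols introduced within a proof are local to it.

\begin{IEEEproof}[Proof of Lemma~\ref{le:holder}]
The averaged response will be continued to complex probes of infinite size, where it becomes exactly linear in the loads.

\emph{Step 1: Complex probes.} Let $\bb\in\mathbb{C}^N$ equal $\bx$ on $\cO$, $\bc$ on $\mathcal{C}$, and zero on $\cM$. For $\alpha,\beta\in\mathbb{C}^M$, padded with zeros, define
\[
\bw(\bv):=\one+\bZ^*\frac{\bb+\alpha}{\bv},\qquad
\Gamma(\bv):=\one+\bZ\,\frac{\bb^*+\beta}{\bw(\bv)} .
\]
Write $\bw=(W_n)$ and $\mathbb{D}=\{\bv:\|\bv-\one\|_\infty<1/2\}$. Call $(\alpha,\beta)$ \emph{admissible} if, for all $\bx\in\cK$ and all $\bv$ in the closure of $\mathbb{D}$, no $W_n$ vanishes and $\Gamma(\bv)\in\mathbb{D}$. By compactness, admissible points form an open set.

A holomorphic map sending a bounded domain into a compact subset of itself has a unique fixed point, which is the limit of its iterates~\cite{EH}. The iterates of $\Gamma$ are uniformly bounded and holomorphic in $(\alpha,\beta,\bb,\bb^*)$, regarded as independent variables. By Vitali's theorem, the fixed point is holomorphic too. Evaluating at this fixed point, the function
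\[
H(\alpha,\beta):=\int V_mW_m\,d\nu(\bx)
\]
is holomorphic on the admissible set. On compact subsets it is bounded uniformly in $\nu$.

The points $(t\bu,t\bu^*)$ with $\bu\in\cU$ and $0\leq t\leq1$ are admissible. Indeed, \eqref{eq:region} gives $|W_n-1|\leq2\ell<1/2$, and then $\|\Gamma(\bv)-\one\|_\infty\leq2\ell$. At such a point, $\bw^*\in\mathbb{D}$ is also fixed by $\Gamma$, so $\bw=\bv^*$ and $\bv$ solves \eqref{eq:pf}. Thus $H(\bu,\bu^*)=\int h_m(\bu,\bx)\,d\nu$.

\emph{Step 2: A path to infinity.} Take $(\alpha,\beta)=(\lambda\omega\be_m,\mathbf{0})$ with $\lambda\geq0$. Then
\[
W_n=1+\lambda\,\omega Z_{nm}^*/V_m+[\bZ^*(\bb/\bv)]_n .
\]
On the closure of $\mathbb{D}$ we have $|\arg V_m|\leq\pi/6$. By Assumption~\ref{as:angle}, the middle term has nonnegative real part. Hence $\re W_n\geq1-2\ell(\bb)>1/2$, and $\|\Gamma(\bv)-\one\|_\infty\leq2\ell(\bb)<1/2$. The whole ray is admissible.

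\emph{Step 3: The response at infinity.} Put $(\alpha,\beta)=(\omega\be_m,\kappa)/\varepsilon$, with $\varepsilon\in\mathbb{C}$ and $\kappa\in\mathbb{C}^M$. Then
\[
\varepsilon W_n=\omega Z_{nm}^*/V_m+\varepsilon\big(1+[\bZ^*(\bb/\bv)]_n\big),\qquad
\Gamma(\bv)=\one+\bZ\,\frac{\varepsilon\bb^*+\kappa}{\varepsilon\bw}.
\]
Since $Z_{nm}\neq0$, the map $\Gamma$ extends holomorphically across $(\varepsilon,\kappa)=(0,\mathbf{0})$, where it is the constant $\one$. For a small $\delta>0$, its fixed point is therefore holomorphic near the polydisc $|\varepsilon|,\|\kappa\|_\infty\leq\delta$. The points of this polydisc with $\varepsilon\neq0$ are admissible. They form a connected set that meets the ray of Step~2. Moreover,
\[
V_mW_m=\omega Z_{mm}^*/\varepsilon+V_m\big(1+[\bZ^*(\bb/\bv)]_m\big).
\]
The pole does not depend on $\bx$, and $\nu$ has total mass zero. So $H$ extends holomorphically to $\varepsilon=0$.

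At $\varepsilon=0$, the fixed point does not depend on $\bx$ either. It equals $\one+\bZ_{\cN,\cM}\iota$, where $\iota_k=\kappa_kV_m/(\omega Z_{km}^*)$. Writing $\chi=\int\bx\,d\nu$, we obtain
\begin{equation}\label{eq:infty}
H\big|_{\varepsilon=0}=V_m\sum_{n\in\cO}\frac{Z_{mn}^*\,\chi_n}{1+\bZ_{n,\cM}\iota}.
\end{equation}

\emph{Step 4: Conclusion.} The map $\kappa\mapsto\iota$ has an invertible derivative at zero, so $\iota$ covers a neighborhood of zero. By Criterion~\ref{cr:mean}, some $\iota_0$ makes the numbers $\bZ_{n,\cM}\iota_0$ distinct. If \eqref{eq:infty} vanishes identically, expanding the sum along $\iota=t\iota_0$ gives a Vandermonde system, and so $\chi=\mathbf{0}$. The supremum of the modulus of \eqref{eq:infty} over $\|\kappa\|_\infty\leq\delta$ is therefore a norm of $\chi$. The maximum principle in $\varepsilon$ gives $\|\chi\|\leq C\sup_{\mathcal{E}}|H|$, where $\mathcal{E}$ is the compact admissible set with $|\varepsilon|=\delta$ and $\|\kappa\|_\infty\leq\delta$.

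By Steps 1--3, $\mathcal{E}$ and $\{(\bu,\bu^*):\bu\in\cU\}$ lie in one component of the admissible set. Choose a connected open $\Omega$ that contains both and has compact closure in this component. In the coordinates $((\alpha+\beta)/2,(\alpha-\beta)/2j)$, the second set is a real box. Lemma~\ref{le:two} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mean}(ii)]
Let $n\neq n'$ in $\cO$ have equal rows, and set $\bx(\tau)=\tau(\be_n-\be_{n'})$ for real $\tau$. Fix $\bu$, and let $\bv^\circ$ solve \eqref{eq:pf} at $\tau=0$. Current is then injected only on $\cM$, so $V_n^\circ=V_{n'}^\circ$. By symmetry of $\bZ$, the voltages
\[
\bv^\circ+\tau\bZ(\be_n-\be_{n'})/(V_n^\circ)^*
\]
agree with $\bv^\circ$ on $\cM$. Their injections are $\bu$ on $\cM$, zero on $\mathcal{C}$, and $\bx(\tau)$ on $\cO$ up to terms quadratic in $\tau$. Hence $\bh(\bu,\bx(\tau))$ has zero derivative at $\tau=0$, for every $\bu$.

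Choose $\varepsilon>0$ so that $\bx(\tau)\in\cK$ on $[-\varepsilon,\varepsilon]$, and so that $\bh(\bu,\bx(\tau))$ extends holomorphically near the disc $|\tau|\leq2\varepsilon$, with a bound uniform in $\bu$. The Gaussian density of a reading then has an expansion $\sum_kp_k(\mathbf{y}|\bu)\tau^k$ with $p_1=0$. Cauchy's estimates give $\|p_k(\cdot|\bu)\|_{L^1}\leq C(2\varepsilon)^{-k}$.

By Bernstein's inequality, the functional $q\mapsto q'(0)$ has norm at most $d/\varepsilon$ on polynomials of degree at most $d$, with the supremum norm on $[-\varepsilon,\varepsilon]$. By the Hahn--Banach theorem, it is represented by a signed measure of total variation at most $d/\varepsilon$. This measure has mass zero. Normalize its positive and negative parts to probability measures $\mu_\pm$. Their moments of orders $2,\ldots,d$ agree, while their means differ by at least $2\varepsilon/d$.

Draw $\tau$ i.i.d.\ from $\mu_+$ or from $\mu_-$. For any probe, the two distributions of one reading differ by at most $C2^{-d}$ in total variation. Coupling step by step, the two full data records differ by at most $CT2^{-d}$, even with adaptive probes. Take $d=\lceil2\log_2T\rceil$, so that this bound tends to zero. By Le Cam's two-point bound, under one of the two processes the estimator misses the expected load by at least $\varepsilon/(2d)$ in expectation, for large $T$. Finally, $\bar\bx_T$ differs from the expected load by at most $C/\sqrt T$ in expectation.
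\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:rank}]
Allow all nonzero complex impedances. Wherever $\mathbf{J}$ is invertible, define $\Psi$ through the local inverse of the power flow map. Its differential and $\nabla_{\bx}h_m$ are rational in the real coordinates of $(\bz,\bv)$. Also, $(\bz,\bs)\mapsto(\bz,\bv)$ is a local diffeomorphism under \eqref{eq:region}. It thus suffices to find one point $(\bz,\bv)$, physical or not, at which $\mathbf{J}$ is invertible and both conclusions hold.

\emph{Step 1: An adjoint formulation.} Let $L(\bv,\xi)=\re\sum_{n\in\cN}\xi_ns_n(\bv)^*$, and put $\xi_0=0$. Call a triple $(\bz,\bv,\xi)$ with nonzero entries \emph{stationary} if $\nabla_{\bv}L=\eta\nabla_{\bv}\log|V_m|$ for some real $\eta$. If $\mathbf{J}$ is invertible, then $\eta\neq0$, and $\xi/\eta$ is the gradient of $\log|V_m|$ with respect to $\bs$. In particular, $\nabla_{\bx}h_m\neq\mathbf{0}$.

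Root the tree on $\cN$ at $m$. Write each of its lines as $(n,k)$, with $k$ the parent of $n$. Write the substation line as $(1,0)$. For a line of impedance $z$, define
\[
P=\frac{\xi_n|V_n|^2}{z},\quad Q=\frac{\xi_k|V_k|^2}{z},\quad\gamma=\frac{V_k}{V_n},\quad D=P\gamma+(Q/\gamma)^*,\quad a=\frac{P\gamma}{D}.
\]
Only triples with all $D\neq0$ will be used. Multiply each $|V_n|$ by $1+r_n$ and each $\xi_n$ by $1+e_n$, with $r_0=e_0=0$. Add $\vartheta$ to the argument of $\gamma$; on a tree, these angles are independent coordinates. The contribution of the line to $L$ becomes
\begin{multline}\label{eq:line}
\re\big[P(1+r_n)^2(1+e_n)+Q(1+r_k)^2(1+e_k)\big]\\
-(1+r_n)(1+r_k)\re\big[De^{j\vartheta}\big(1+ae_n+(1-a)e_k^*\big)\big].
\end{multline}
Stationarity in $\vartheta$ means that $D$ is real. The terms linear in $r$ are then $(2\re P-D)r_n+(2\re Q-D)r_k$. Stationarity in the magnitudes means that these coefficients sum to zero at every bus of $\cN\setminus\{m\}$.

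Let $\pi_n=(r_n,e_n)\in\mathbb{R}\times\mathbb{C}\cong\mathbb{R}^3$. Let $\bK$ be the Hessian of $L$ in $\pi=(\pi_n)$ after the angles are eliminated by a Schur complement. This elimination replaces the last real part in \eqref{eq:line} by $D|1+ae_n+(1-a)e_k^*|$. Let $\Pi$ be the plane of covectors vanishing on the $r$-axis. Consider the system
\begin{equation}\label{eq:kernel}
\pi_n=0\ \ (n\in\cM),\qquad(\bK\pi)_n=0\ \ (n\notin\cO),\qquad(\bK\pi)_n\in\Pi\ \ (n\in\cO).
\end{equation}

Suppose $\mathbf{J}$ is invertible and a load variation lies in the kernel of $d\Psi$. Vary $(\bv,\xi)$ accordingly, with $\eta$ fixed. To first order, the magnitudes and the entries of $\xi$ on $\cM$ do not move. Neither do the derivatives of $L$ in $r$ and $\vartheta$, by stationarity and $r_m=0$. The derivative of $L$ in $e_n$ moves by the covector $e\mapsto\re(\xi_ne\,\delta s_n^*)$. So the variation $\pi$ solves \eqref{eq:kernel}, and $\pi=0$ forces $\delta\bs=\mathbf{0}$. It remains to find a stationary triple at which $\mathbf{J}$ is invertible and \eqref{eq:kernel} has only the zero solution.

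\emph{Step 2: A rational family of stationary triples.} On the substation line, choose $D\in\mathbb{R}$ and $P\in\mathbb{C}$ freely, with $a=1$, $Q=0$, and $\gamma=D/P$. On every other line $(n,k)$, choose $D,\tau\in\mathbb{R}$ and $a\in\mathbb{C}$. Working from the leaves toward $m$, set
\begin{equation}\label{eq:param}
P=\tfrac12\big[D(1+j\tau)-R_n\big],\qquad\gamma=Da/P,\qquad Q=\gamma D(1-a^*),
\end{equation}
where $R_n$ is the sum of the coefficients of $r_n$ over the other lines at $n$. Recover $\bv$ from the ratios $\gamma$ and $V_0=1$. Recover $\xi$ from $\xi_1=1$ and $\xi_k/\xi_n=Q/(P|\gamma|^2)$, and set $z=\xi_n|V_n|^2/P$. This gives stationary triples that depend rationally on the free parameters.

The family contains the triple with unit impedances, $\bv=\one$, and $\xi_n=Z_{nm}>0$. There $\mathbf{J}$ is invertible, so it is invertible for generic parameters. Having only the zero solution in \eqref{eq:kernel} is also a Zariski-open condition. It is therefore enough to establish that condition for one member of the family.

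\emph{Step 3: One line.} Suppose $R_n=0$. Expanding \eqref{eq:line} to second order shows that the $(n,n)$ and $(n,k)$ blocks contributed by the line to $\bK$ are $DA$ and $DB$. For $\pi=(r,e)$ and $\pi'=(r',e')$, these bilinear forms are
\begin{align*}
A(\pi,\pi')&=rr'+\re\big[(1+j\tau-a)(re'+r'e)\big]-\im(ae)\im(ae'),\\
-B(\pi,\pi')&=rr'+r\re\big[(1-a)e'^*\big]+r'\re(ae)+\im(ae)\im\big[(1-a)e'^*\big].
\end{align*}
Write $A\pi=A(\pi,\cdot)$, $B\pi=B(\pi,\cdot)$, and $B^\top\pi'=B(\cdot,\pi')$. Let $\sigma=(0,1)$. As functions of $(a,\tau)$, the forms have four properties.
\begin{enumerate}
\item[(F1)] Both are generically invertible. This is seen at $a=1/2$, $\tau=0$.
\item[(F2)] For fixed nonzero $\pi,\pi'$, neither $A(\pi,\pi')$ nor $B(\pi,\pi')$ vanishes identically. If $ee'\neq0$, the part quadratic in $a$ is nonzero. If exactly one of $e,e'$ is zero, the part linear in $a$ is nonzero. If both are zero, the value is $\pm rr'$.
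\item[(F3)] $B^\top\sigma=-A\sigma$, by substitution.
\item[(F4)] If $\pi\notin\mathbb{R}\sigma$ and $\pi'\neq0$, then $A\pi$ and $B^\top\pi'$ are generically independent. Indeed, $\partial_\tau A\pi$ is a nonzero constant covector, and $B$ does not involve $\tau$. Identical dependence would make $B^\top\pi'$ always parallel to that covector, contradicting (F2).
\end{enumerate}

\emph{Step 4: From flows to subspaces.} Take the integral flow provided by Criterion~\ref{cr:law}, and cancel opposite flows on each line. At bus $n$, let $d^+$ be its supply plus the flow received from its children. Let $d^-$ be its absorption plus the flow sent to its children. Then $d^\pm\leq3$, and $f_n=d^+-d^-$ is the net flow from $n$ to its parent.

Define spaces of covectors, from the leaves toward $m$:
\begin{itemize}
\item $\cP_n$ is the sum of the spaces $\cT_i$ of the children with $f_i>0$, plus $\Pi$ if $n\in\cO$.
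\item $\cQ_n$ is the sum of the spaces $\cT_i$ of the children with $f_i<0$, plus, if $n\in\cM$, a freely chosen subspace whose dimension is the absorption at $n$.
\item For $n\neq m$ and $f_n\geq0$, set $\cT_n=B\{\pi\in\cQ_n^\perp:A\pi\in\cP_n\}$, using the forms of the line from $n$ to its parent. For $f_n<0$, exchange $\cP_n$ and $\cQ_n$ in this formula.
\end{itemize}
Here $\perp$ denotes the annihilator. These spaces depend rationally on the pairs $(a,\tau)$ and on the free subspaces. Call a family of one-dimensional spaces \emph{good} if it lies in no fixed plane, and a family of planes good if it generically differs from $\sigma^\perp$. Spaces of dimension zero or three are always good. The plane $\Pi$ and the free subspaces are good.

We claim that, generically:
\begin{enumerate}
\item[(a)] the sums defining $\cP_n$ and $\cQ_n$ are direct and good, of dimensions $d^+$ and $d^-$;
\item[(b)] for $n\neq m$, the form $A$ has maximal rank on $\cQ_n^\perp\times\cP_n^\perp$; and
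\item[(c)] for $n\neq m$, the space $\cT_n$ is good, of dimension $|f_n|$.
\end{enumerate}
Assume (c) for the children of $n$. Distinct summands depend on disjoint sets of parameters, none belonging to the line from $n$ to its parent. In each sum, at most one summand has dimension above one, and every one-dimensional summand can be moved out of any proper subspace. This proves (a).

For (b) and (c), assume $d^+\geq d^-$ by symmetry. If $d^-=0$ or $d^+=3$, then (b) follows from (F1). If $d^-=1$ and $d^+\leq2$, move $\cQ_n$ out of the proper subspace $A\cP_n^\perp$. If $d^+=d^-=2$, use (F2). This proves (b), which with (F1) gives the dimension in (c). Goodness is checked according to $(d^+,d^-)$:
\begin{itemize}
\item $(1,0)$: $\cT_n=BA^{-1}\cP_n$ is good because $\cP_n$ is.
\item $(3,2)$: $\cT_n=B\cQ_n^\perp$ is good by (F2).
\item $(2,1)$: Let $\pi\notin\mathbb{R}\sigma$ span $\cP_n^\perp$. The space $\cT_n$ annihilates a fixed $\pi'\neq0$ only if $\cQ_n$, $A\pi$, and $B^\top\pi'$ are dependent. This fails generically, by (F4) and the goodness of $\cQ_n$.
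\item $(2,0)$ and $(3,1)$: By (F3), $\cT_n=\sigma^\perp$ would force $\cP_n=\sigma^\perp$ in the first case, and $A\sigma\in\cQ_n$ in the second. Neither holds generically.
\end{itemize}
The claim is proved. Fix parameters for which (a)--(c) and (F1) hold everywhere and all $a\notin\{0,1\}$.

\emph{Step 5: Choosing the weights $D$.} Grow a subtree $\cA$ from $\{m\}$, one bus at a time. Let $\bK^{\cA}$ be obtained by applying \eqref{eq:param} to the lines of $\cA$ alone. Obtain $\cP_n^{\cA}$ and $\cQ_n^{\cA}$ by omitting the summands of the children that lie in $\cA$. We choose the weights so that the system
\begin{equation}\label{eq:ind}
\pi_m=0,\qquad\pi_n\in(\cQ_n^{\cA})^\perp,\qquad(\bK^{\cA}\pi)_n\in\cP_n^{\cA}\qquad(n\in\cA)
\end{equation}
has only the zero solution. This is trivial for $\cA=\{m\}$.

Add a bus $n$ with parent $k\in\cA$ and weight $D=w>0$, and call the new subtree $\cA'$. The new line has $R_n=0$, and its $P$ and $Q$ are proportional to $w$. The new blocks are $wA$ and $wB$, and the blocks indexed by $\cA$ tend to $\bK^{\cA}$ as $w\to0$. Suppose \eqref{eq:ind} for $\cA'$ has nonzero solutions along a sequence $w\to0$.

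If $f_n\geq0$, normalize $(\pi_{\cA},w\pi_n)$ to unit length and pass to a limit $(\pi_{\cA},\tilde\pi)$. Then $\tilde\pi\in\cQ_n^\perp$ and $A\tilde\pi\in\cP_n$, so $B\tilde\pi\in\cT_n$. At the parent, $(\bK^{\cA}\pi_{\cA})_k+B\tilde\pi\in\cP_k^{\cA'}$. Since $\cP_k^{\cA}=\cP_k^{\cA'}\oplus\cT_n$, the vector $\pi_{\cA}$ solves \eqref{eq:ind} for $\cA$ and vanishes. Directness then gives $B\tilde\pi=0$, so $\tilde\pi=0$. This is a contradiction.

If $f_n<0$, normalize $(\pi_{\cA},\pi_n)$ instead. In the limit, $\pi_n\in\cQ_n^\perp$ and $A\pi_n+B^\top\pi_k\in\cP_n$. Pairing with any $\pi'\in\cP_n^\perp$ such that $A\pi'\in\cQ_n$ gives $B(\pi',\pi_k)=0$. Thus $\pi_k\in\cT_n^\perp$, so $\pi_{\cA}$ solves \eqref{eq:ind} for $\cA$ and vanishes. Now $A\pi_n\in\cP_n$, and (b) gives $\pi_n=0$. This is again a contradiction.

Hence every sufficiently small $w$ works. When $\cA=\cN$, add the substation line with small nonzero $P$ and $D$, which preserves injectivity. Every solution of \eqref{eq:kernel} solves the resulting system \eqref{eq:ind}, and so is zero.
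\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:law}(i)]
By Fubini's theorem, for almost every operating point there is an interior point $\bu^\circ$ of $\cU$ at which the conclusions of Lemma~\ref{le:rank} hold. Define
\[
b(\bx,\theta)=h_m(\bu,\bx)+\sum_{k\in\cM\setminus\{m\}}\eta_kh_k(\bu,\bx),\qquad\theta=(\bu,\eta),\quad\theta_0=(\bu^\circ,0).
\]
At $\theta_0$, the map $\bx\mapsto(b,\nabla_\theta b)$ is $\Psi$, up to the order of its entries. The hypotheses on $b$ in Lemma~\ref{le:support} therefore hold on a small neighborhood $\mathcal{X}\times\Theta$ of $(\bx^\circ,\theta_0)$.

Take a closed ball $\cK\subset\mathcal{X}$ around $\bx^\circ$, and let $\nu$ be the difference of two indistinguishable measures on $\cK$. Its image under every $b(\cdot,\theta)$ is zero. If $\nu\neq0$, let $\bx_0$ maximize $b(\cdot,\theta_0)$ on the support of $\nu$. Lemma~\ref{le:support} shows that $\nu$ vanishes near $\bx_0$, a contradiction.
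\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:law}(ii)]
Let $2|\cS|>3\rho(\cS)$. Collect the loads of $\cS$ in $\zeta\in\mathbb{R}^n$, where $n=2|\cS|$, and freeze the other loads at their nominal values. By Menger's theorem, some $\cB\subseteq\cN$ with $3|\cB|<n$ meets every path from $\cS$ to $\cM$.

\emph{Step 1: Three variables per separating bus.} Delete $\cB$ and the substation. Let $\cR$ be the union of the remaining components that contain no meter. Then $\cS\subseteq\cR\cup\cB$. Call a line \emph{inner} if it is incident to $\cR$. The inner lines form a forest on $\cR\cup\cB\cup\{0\}$, in which isolated buses are allowed. The \emph{top} of each tree is its bus nearest the substation, and it lies in $\cB\cup\{0\}$.

The \emph{port power} of a bus in $\cB$ is the power entering its inner lines, less its own injection if the bus is in $\cS$. Let $\alpha\in\mathbb{R}^p$ collect the voltage magnitudes of the tops in $\cB$ and the port powers of the other buses of $\cB$. Given $(\alpha,\zeta)$, each inner tree poses an ordinary power flow problem with its top as the slack bus. We use voltage magnitudes and angle differences across lines as unknowns.

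The determinant of the inner Jacobian, evaluated along the solution of \eqref{eq:pf}, is analytic in $\bs$ on the convex region \eqref{eq:region}. It is nonzero at $\bs=\mathbf{0}$. For almost every operating point, it is therefore nonzero at some interior probe $\bu^\circ$. Near that state, the inner problems define an analytic map $F(\alpha,\zeta)\in\mathbb{R}^q$. It returns the port powers of the tops in $\cB$ and the magnitudes of the other buses of $\cB$. Note that
\[
p+q=3|\cB|<n .
\]

Let $\chi$ collect $\alpha$, the magnitudes on $\cN\setminus(\cR\cup\cB)$, and the angles across the remaining lines. The power balances on $\cN\setminus\cR$ form a square system
\begin{equation}\label{eq:outer}
\Phi(\bu,\chi,\zeta):=G\big(\bu,\chi,F(\alpha,\zeta)\big)=0,
\end{equation}
where $G$ is smooth and does not otherwise involve $\zeta$. The matrix $\partial_\chi\Phi$ is invertible, because it arises from the nonsingular full system by eliminating the nonsingular inner block. Since $\cR$ contains no meter, $\bh$ is a smooth function of $(\chi,F)$.

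\emph{Step 2: An annihilating operator.} We construct a nonzero differential operator $\mathcal{D}=\sum_{|\gamma|\leq d}c_\gamma(\zeta)\partial_\zeta^\gamma$, with polynomial coefficients, such that locally
\begin{equation}\label{eq:ann}
\mathcal{D}\big[g(F(\alpha,\zeta))\,\Delta(\alpha,\zeta)\big]=0
\end{equation}
for every $\alpha$, every smooth $g$, and every minor $\Delta$ of $\partial_\alpha F$, including $\Delta=1$.

Within the field of meromorphic germs, consider the algebra generated over $\mathbb{R}(\zeta)$ by $\alpha$, the inner magnitudes, the sines and cosines of the inner angles, and the reciprocal of the inner Jacobian determinant. The inner solution is a nonsingular solution of a polynomial system, so it is algebraic over $\mathbb{R}(\alpha,\zeta)$. The algebra is thus a finitely generated domain of transcendence degree $p$. By Hilbert's theorem on polynomial growth, its elements of degree at most $k\geq1$ in the generators span at most $Ck^p$ dimensions over $\mathbb{R}(\zeta)$.

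The entries of $F$ are polynomials in the generators. By Cramer's rule, so are the first derivatives of the generators. The chain rule therefore gives, for $|\gamma|\leq d$,
\[
\partial_\zeta^\gamma\big[g(F)\Delta\big]=\sum_{|\kappa|\leq d}(\partial^\kappa g)(F)\,R_{\gamma\kappa\Delta},
\]
where $R_{\gamma\kappa\Delta}$ has degree at most $Cd$ and does not depend on $g$. There are at most $Cd^q$ pairs $(\kappa,\Delta)$. The conditions $\sum_\gamma c_\gamma R_{\gamma\kappa\Delta}=0$ thus form at most $Cd^{p+q}$ homogeneous linear equations over $\mathbb{R}(\zeta)$, in at least $d^n/n!$ unknowns $c_\gamma$. Since $p+q<n$, a nonzero solution exists for large $d$. Clearing denominators gives \eqref{eq:ann}.

\emph{Step 3: Two indistinguishable measures.} Let $\mathcal{D}^\top$ be the formal transpose of $\mathcal{D}$. Choose a smooth $\phi$, supported in an arbitrarily small ball around the nominal $\zeta$, with $\mathcal{D}^\top\phi\neq0$. Put $d\nu=(\mathcal{D}^\top\phi)\,d\zeta$. By \eqref{eq:ann}, $\nu$ annihilates every product $g(F)\Delta$. In particular, it has mass zero.

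For $(\bu,\zeta)$ near the nominal point, $\Phi$ is a diffeomorphism in $\chi$ on a fixed small ball, and its image contains a fixed neighborhood of zero. Let $\delta_\varepsilon$ be a smooth, compactly supported approximate identity. For every polynomial $\psi$, a change of variables on that ball gives
\[
\psi\big(\bh(\bu,\bx)\big)=\pm\lim_{\varepsilon\to0}\int\psi\big(\bh(\chi,F)\big)\,\delta_\varepsilon(\Phi)\,\det(\partial_\chi\Phi)\,d\chi,
\]
uniformly in $\zeta$ and with a constant sign. By \eqref{eq:outer} and the Cauchy--Binet formula, the determinant is a sum of minors $\Delta$ multiplied by smooth functions of $(\bu,\chi,F)$. For fixed $(\bu,\chi,\varepsilon)$, the integrand is therefore a sum of products $g(F)\Delta$.

It follows that $\int\psi(\bh(\bu,\bx))\,d\nu=0$ for $\bu$ near $\bu^\circ$, and for all $\bu\in\cU$ by analyticity. Moments determine compactly supported measures. The normalized positive and negative parts of $\nu$ are thus indistinguishable, and they are mutually singular.
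\end{IEEEproof}

\end{document}
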